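# A Short Proof of the Approximation Scheme for Assortment Optimization under the Multinomial Logit Model with Endogenous Consideration Sets

Claude

*Autonomous unpublished manuscript*

We revisit assortment optimization under the variant of the multinomial logit model in which a customer looks only at the alternatives with her $k$ highest realized utilities. For the unconstrained problem with $n$ products, Bai, Feldman, Topaloglu and Wagner find a $(1-\epsilon)$-approximate solution in $O(\mathsf{RevOps}\,(n/\epsilon)^{O(1/\epsilon^2)})$ operations, where $\mathsf{RevOps}$ is the cost of evaluating one assortment. We give a short, self-contained proof of their theorem, under the same assumptions, and lower the running time to $O(\mathsf{RevOps}\;n^{\lceil 2/\epsilon\rceil+2})$. The proof views the customer as sampling alternatives with replacement. A birthday bound then shows that swapping products with small preference weights into an assortment, without raising its total preference weight, preserves almost all of the demand per unit of preference weight. What remains is the classical greedy argument for the knapsack problem. The proof uses no rounding, no product classes and no induction.

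## 1. Introduction

Under the standard multinomial logit model, a customer keeps moving down her ranking of the products until she reaches an available alternative. Bai et al. (2021) propose a variant in which she gives up after $k$ positions, where $k$ is her consideration depth. Unoffered products now matter individually, since each one can use up a position, and finding a revenue-maximizing assortment becomes NP-hard. The main algorithmic result of Bai et al. (2021), their Theorem 5.1, is a polynomial-time approximation scheme (PTAS) for this problem.

This paper gives a simpler proof of that theorem. The idea is that products with small preference weights matter, to a good approximation, only through their total preference weight. We can therefore enumerate a few large products and choose the small ones in order of revenue.

**Main Contributions:** We prove one inequality for the choice model and derive the PTAS from it.

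*Stability of Choice Probabilities.* We write the choice probabilities as sums over finite sequences of unoffered products (Lemma 2.1). Suppose that assortment $S$ has no more total preference weight than a nonempty assortment $T$, and each product in $S\setminus T$ has at most a $\delta$ fraction of the total preference weight of $T$. We show that the demand per unit of preference weight under $S$ is at least $1-\delta$ times that under $T$, for every consideration depth (Proposition 4.1).

*Approximation Scheme.* Each of our candidate assortments is the union of fewer than $\lceil 2/\epsilon\rceil$ arbitrary products and a revenue-ordered subset of the products whose preference weights do not exceed a threshold. The best candidate is a $(1-\epsilon)$-approximate solution to the unconstrained problem (Theorem 3.1). The exponent in the running time is $O(1/\epsilon)$ rather than $O(1/\epsilon^2)$. In Appendix A, which the main proof does not use, the same inequality gives a PTAS under any fixed number of knapsack constraints with nonnegative coefficients.

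**Related Literature:** The closest work is Bai et al. (2021). We take from them the model, the factorization of the expected revenue in (2) below, and the plan of finding a candidate that nearly preserves both factors. Their proof derives a recursion for the choice probabilities (Theorem 2.1 and Lemma A.1) and establishes two monotonicity properties of this recursion by induction (within Theorem 5.1, and in Lemmas C.1 and C.2). It then rounds the products into geometric classes, discards low classes (Proposition 6.1), guesses the contribution of each remaining class (Proposition 6.2), and counts the guesses. We use none of these results.

A journal version appeared as Bai et al. (2024), with consideration depths renamed rank cutoffs. We have seen only its abstract, so our comparisons refer to the 2021 manuscript. Khalid and Sturt (2025) treat the same model through sample average approximation and integer programming. We know of no other proof of the approximation scheme.

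Our tools are classical. The ranking induced by Gumbel utilities is a size-biased permutation, whose descriptions through exponential clocks and repeated sampling are standard; see Pitman and Tran (2015) for background. Flajolet et al. (1992) use weighted sums over words to study birthday and caching problems. Enumerating a few items and completing the solution greedily is the knapsack technique of Sahni (1975), and our appendix follows the linear programming version due to Frieze and Clarke (1984). Talluri and van Ryzin (2004) establish the optimality of revenue-ordered assortments under the standard multinomial logit model. Aouad and Segev (2023) base an approximation scheme on stability properties of logit demand in a different problem, involving inventories. The new step here is Proposition 4.1, which makes the knapsack techniques applicable.

**Organization:** Section 2 states the problem and derives the choice probabilities. Section 3 presents the PTAS and reduces its analysis to two parts, which Section 4 proves. Section 5 concludes.

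## 2. Choice Probabilities and the Assortment Optimization Problem

Let $N=\{1,\ldots,n\}$ index the products and let $0$ denote the no-purchase option. The utilities $U_0,U_1,\ldots,U_n$ are independent Gumbel random variables with scale one and locations $\mu_0=0,\mu_1,\ldots,\mu_n$. Alternative $i$ has preference weight $v_i=e^{\mu_i}$. Independently of the utilities, a customer has consideration depth $k\in M=\{1,\ldots,m\}$ with probability $\lambda^k$.

When $S\subseteq N$ is offered, a customer with depth $k$ inspects the $k$ alternatives in $N\cup\{0\}$ with the highest utilities and picks the best of those that lie in $S\cup\{0\}$. If there are none, then she buys nothing. Equivalently, she buys $i\in S$ exactly when the alternatives that she prefers to $i$ all lie in $N\setminus S$ and number fewer than $k$.

Product $i$ has revenue $r_i$, and we index the products so that $r_1\ge\cdots\ge r_n\ge0$. We write
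$$
V(S)=\sum_{i\in S}v_i,\qquad W(S)=\sum_{i\in S}r_iv_i,\qquad p_i=\frac{v_i}{1+V(N)},\qquad p(S)=\sum_{i\in S}p_i .
$$

A *word* is a finite, possibly empty, sequence of products, which we call its letters. The *mass* of the word $i_1i_2\cdots i_t$ is $p_{i_1}p_{i_2}\cdots p_{i_t}$, and the empty word has mass one. Define
$$
\mathcal L^k(S)=\{\text{words with all letters in } N\setminus S \text{ and fewer than } k \text{ distinct letters}\}, \tag{1}
$$
and let $B^k(S)$ be the total mass of the words in $\mathcal L^k(S)$. This quantity is finite because $p(N)<1$.

**Lemma 2.1 (Sampling with Replacement)** *If $S$ is offered, then a customer with consideration depth $k$ buys product $i\in S$ with probability $p_i\,B^k(S)$.*

*Proof:* For each $j\in N\cup\{0\}$, we have $\mathbb P\{e^{-U_j}>t\}=e^{-v_jt}$. Thus, we can realize the variables $e^{-U_j}$ as the first arrival times of independent Poisson processes with rates $v_j$. Merge these processes and label each arrival by its process. The successive labels are independent, each equals $j$ with probability $p_j$, and the alternatives make their first appearances in order of decreasing utility.

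Therefore, the customer buys $i$ exactly when the labels before the first appearance of $i$ form a word in $\mathcal L^k(S)$. For each word $u\in\mathcal L^k(S)$, the probability that these labels form $u$ is $p_i$ times the mass of $u$. Summing over $u$ gives the result. ■

By the lemma, the expected revenue from $S$ is
$$
R(S)=\frac{W(S)}{1+V(N)}\sum_{k\in M}\lambda^k B^k(S), \tag{2}
$$
and the assortment optimization problem is
$$
\max_{S\subseteq N}R(S). \tag{3}
$$

## 3. Polynomial-Time Approximation Scheme

For an integer $q\ge2$, let $\mathcal A_q$ be the collection of assortments
$$
H\cup\{i\in N: i\le j,\ v_i\le v_h\},\qquad H\subseteq N,\ \ |H|<q,\quad h\in N,\quad j\in\{0,\ldots,n\}. \tag{4}
$$
The algorithm returns the assortment in $\mathcal A_q$ with the largest expected revenue. Its analysis has two parts, one for each factor in (2).

**Part 1. Stability of Choice Probabilities:** Let $S,T\subseteq N$ with $T\neq\varnothing$, and let $\delta\in(0,1)$. If
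$$
V(S)\le V(T)\qquad\text{and}\qquad v_i\le\delta\,V(T)\quad\forall\, i\in S\setminus T, \tag{5}
$$
then $B^k(S)\ge(1-\delta)\,B^k(T)$ for all $k\in M$.

**Part 2. Greedy Completion:** For every $T\subseteq N$, some $S\in\mathcal A_q$ satisfies (5) with $\delta=1/q$ and has $W(S)\ge(1-1/q)\,W(T)$.

We prove the two parts in Section 4. Together, they give the main theorem.

**Theorem 3.1 (PTAS)** *Let $\epsilon\in(0,1)$ and $q=\lceil 2/\epsilon\rceil$. The best assortment in $\mathcal A_q$ is a $(1-\epsilon)$-approximate solution to problem (3). If evaluating $R$ once takes $\mathsf{RevOps}$ operations, then this assortment can be found in $O(\mathsf{RevOps}\;n^{q+2})$ operations.*

*Proof:* Let $T$ be an optimal assortment. Since $R\ge0$ and $R(\varnothing)=0$, we may take $T$ to be nonempty. Let $S\in\mathcal A_q$ be given by Part 2. By (2) and the two parts,
$$
R(S)\ \ge\ (1-1/q)^2\,R(T)\ \ge\ (1-\epsilon)\,R(T).
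$$
There are at most $(n^{q-1}+1)\,n\,(n+1)\le4n^{q+1}$ triples $(H,h,j)$ in (4). For each one, we build the assortment in $O(n)$ operations and evaluate it in $\mathsf{RevOps}$ operations. ■

Since $q+2\le5/\epsilon$, Theorem 3.1 implies Theorem 5.1 of Bai et al. (2021). As in their result, the depth distribution is arbitrary, and $m$ affects the running time only through $\mathsf{RevOps}$.

## 4. Stability and Greedy Completion

Only the first of the two parts involves the choice model.

### 4.1 Stability of Choice Probabilities

Intuitively, a customer who samples with replacement is unlikely to draw the same small product twice before she draws a product in $T$. Without such a repetition, every draw from $S\setminus T$ uses up one of her $k$ positions, and a draw from $T\setminus S$ can never use up more. The next proof makes both observations precise.

**Proposition 4.1 (Stability)** *If $T\ne\varnothing$ and (5) holds, then $B^k(S)\ge(1-\delta)\,B^k(T)$ for all $k\in M$.*

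*Proof:* Let $b=B^k(T)$. By Lemma 2.1, $p(T)\,b$ is the probability that a customer with depth $k$ buys a product from $T$, so $p(T)\,b\le1$. Call a word in $\mathcal L^k(T)$ *bad* if some letter in $S\setminus T$ occurs in it more than once, and *good* otherwise.

First, we show that the bad words have total mass at most $\delta b$. Every bad word can be written as $x\,i\,y\,i\,z$ with $i\in S\setminus T$. The pieces $x$, $y$ and $z$ belong to $\mathcal L^k(T)$ by (1). Summing over all choices of $i,x,y,z$, the total mass of the bad words is at most
$$
\sum_{i\in S\setminus T}p_i^2\,b^3\ \overset{(a)}{\le}\ \delta\,p(T)\,p(S)\,b^3\ \overset{(b)}{\le}\ \delta\,b,
$$
where $(a)$ uses $p_i\le\delta\,p(T)$ for $i\in S\setminus T$, and $(b)$ uses $p(S)\,b\le p(T)\,b\le1$.

Second, we show that the good words have total mass at most $B^k(S)$. Define the *pattern* of any word by replacing each letter in $(S\setminus T)\cup(T\setminus S)$ with a blank. Fix the pattern of a good word. Its remaining letters lie in $N\setminus(S\cup T)$. Let $c$ be the mass of the word that they form, $t$ be the number of distinct letters among them, and $s$ be the number of blanks. In a good word, the blanks stand for $s$ distinct letters of $S\setminus T$, so $s+t<k$.

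- Every good word with this pattern arises by filling the blanks from $S\setminus T$. These words have total mass at most $c\,p(S\setminus T)^s$.
- Every way of filling the blanks from $T\setminus S$ gives a word with letters in $N\setminus S$ and at most $s+t$ distinct letters, and hence a word in $\mathcal L^k(S)$ with the same pattern. These words have total mass $c\,p(T\setminus S)^s$.

Here $0^0=1$. Since $V(S)\le V(T)$, we have $p(S\setminus T)\le p(T\setminus S)$, so the second mass is at least the first. Each word has exactly one pattern. Summing over the patterns of good words therefore shows that the good words have total mass at most $B^k(S)$.

Adding the two bounds gives $b\le\delta b+B^k(S)$. ■

### 4.2 Greedy Completion

Think of product $i$ as a knapsack item with size $v_i$ and value $r_iv_i$. Its value per unit of size is $r_i$, so the greedy order is the revenue order. We keep all but one of the $q$ largest items of $T$. The omitted item leaves room for the overshoot of the greedy procedure.

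**Proposition 4.2 (Greedy Completion)** *For every $T\subseteq N$ and integer $q\ge2$, some $S\in\mathcal A_q$ satisfies (5) with $\delta=1/q$ and has $W(S)\ge(1-1/q)\,W(T)$.*

*Proof:* If $|T|<q$, then $T\in\mathcal A_q$ and we take $S=T$. Otherwise, let $G$ consist of $q$ products in $T$ with the largest preference weights. Choose $h\in G$ to minimize $v_h$ and $g\in G$ to minimize $r_gv_g$, possibly with $g=h$. Setting $H=G\setminus\{g\}$ and $T'=T\setminus\{g\}$, we have
$$
v_h\le V(T)/q,\qquad V(T')+v_h\le V(T),\qquad W(T')\ge(1-1/q)\,W(T). \tag{6}
$$

Let $S_j=H\cup\{i\in N:i\le j,\ v_i\le v_h\}$, which belongs to $\mathcal A_q$. Since $S_0=H\subseteq T'\subseteq S_n$, there is a smallest $j$ with $V(S_j)\ge V(T')$. Take $S=S_j$. Every $i\in S\setminus T$ has $v_i\le v_h$, so by (6), it suffices to show that
$$
V(S)\le V(T')+v_h\qquad\text{and}\qquad W(S)\ge W(T').
$$

If $j=0$, then $S=T'$ because preference weights are positive, and both inequalities hold. If $j\ge1$, then $V(S)\le V(S_{j-1})+v_h<V(T')+v_h$. Moreover, $S\setminus T'\subseteq\{1,\ldots,j\}$ and $T'\setminus S\subseteq\{j+1,\ldots,n\}$, so the ordering of the revenues gives
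$$
W(S)-W(T')\ \ge\ r_j\,V(S\setminus T')-r_j\,V(T'\setminus S)\ =\ r_j\,\big(V(S)-V(T')\big)\ \ge\ 0. \qquad ■
$$

This establishes both parts and completes the proof of Theorem 3.1.

## 5. Conclusions

Once the customer is viewed as sampling with replacement, the approximation scheme of Bai et al. (2021) follows from a birthday bound and a greedy knapsack argument. The candidates in (4) depend only on how the products are ordered by revenue and by preference weight, so one collection serves every depth distribution. We do not address the cost of evaluating the expected revenue, and we do not settle whether a fully polynomial-time approximation scheme exists for general depth distributions.

## Appendix A: Knapsack Constraints

Bai et al. (2021) remark that their scheme accommodates a cardinality constraint, and they leave a general knapsack constraint open. Proposition 4.1 covers both cases once a linear program replaces the greedy step. Given $c_{\ell i}\ge0$ and $C_\ell\ge0$, call $S$ *feasible* if $\sum_{i\in S}c_{\ell i}\le C_\ell$ for $\ell=1,\ldots,d$.

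**Theorem A.1 (PTAS under Knapsack Constraints)** *Let $\epsilon\in(0,1)$ and $q=\lceil(d+3)/\epsilon\rceil$. We can find a feasible assortment whose expected revenue is at least $1-\epsilon$ times that of the best feasible assortment, using $O(n^{2q+3})$ evaluations of $R$ and $O(n^{2q+3})$ linear programs. Each linear program has at most $n$ variables and $d+1$ constraints besides the variable bounds.*

*Proof:* Write $w_i=r_iv_i$. Every feasible $H$ with $|H|\le2q$ is a candidate. In addition, for each such $H$, each $g,h\in N$ and each $t\in\{0,\ldots,n\}$, set $L=\{i\in N\setminus H:v_i\le v_h,\ w_i\le w_g\}$ and consider
$$
\min_{x\in[0,1]^L}\Big\{\sum_{i\in L}v_ix_i\ :\ \sum_{i\in L}w_ix_i\ge t\,w_g,\quad \sum_{i\in H}c_{\ell i}+\sum_{i\in L}c_{\ell i}x_i\le C_\ell\ \ \forall\,\ell\Big\}. \tag{7}
$$
If (7) is feasible, then take an optimal extreme point $x$ and add the candidate $S=H\cup\{i\in L:x_i=1\}$. There are $O(n^{2q+3})$ choices of $(H,g,h,t)$, and all candidates are feasible. We return the best candidate.

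Let $T$ be an optimal feasible assortment, and consider
$$
H=\{i\in T: v_i>V(T)/q\ \text{ or }\ w_i>W(T)/q\}.
$$
This set is feasible and has at most $2q$ elements. If $H=T$, then we are done. Otherwise, choose $h,g\in T\setminus H$ to maximize $v_h$ and $w_g$, respectively, so that $v_h\le V(T)/q$ and $w_g\le W(T)/q$. Since $W(T\setminus H)\le n\,w_g$, some $t\in\{0,\ldots,n\}$ satisfies $t\,w_g\le W(T\setminus H)\le(t+1)\,w_g$.

For these choices, the indicator vector of $T\setminus H$ is feasible for (7). Thus, the resulting candidate has $V(S)\le V(T)$. Since $S\setminus T\subseteq L$, it satisfies (5) with $\delta=1/q$. An extreme point of (7) has at most $d+1$ fractional coordinates, because there are only $d+1$ constraints besides the variable bounds. Hence
$$
W(S)\ \ge\ W(H)+t\,w_g-(d+1)\,w_g\ \ge\ W(T)-(d+2)\,w_g\ \ge\ \Big(1-\frac{d+2}{q}\Big)W(T).
$$
By (2) and Proposition 4.1, we get $R(S)\ge(1-\frac{d+2}{q})(1-\frac1q)\,R(T)\ge(1-\epsilon)\,R(T)$. ■
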